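# On the Arity Needed to Represent Invariant Functions on Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that sums learned features over a set needs a latent dimension that grows with the size of the set. If its features must respect a geometric symmetry, the model has a second resource: its *arity*, the number of elements that each feature examines. We prove that the arity need not grow, for any matrix group of symmetries. For every $d$ there is a $k$ such that, under any group of complex $d\times d$ matrices acting with algebraic stabilisers, a finite multiset is determined up to symmetry by the histogram of the orbits of its $k$-tuples. This covers Lorentz, affine and projective symmetry as well as rigid motions. The number $k$ depends neither on the size of the set nor on the feature space, and no genericity is assumed. For proper actions we obtain continuous universal sum-decompositions of fixed arity and linear latent dimension.

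## 1. Introduction

Models for set-valued data usually obtain permutation invariance by summing in a latent space (Zaheer et al., 2017). Many sets carry a further symmetry. Molecules are described up to rigid motion, particle collisions up to Lorentz transformation, and image keypoints up to affine or projective transformation.

One way to respect both symmetries is to sum invariant features of small groups of elements. For a group $\Gamma$ and a multiset $X=\{x_1,\dots,x_M\}$, consider

$$f(X)=\rho\Big(\sum_{i_1,\dots,i_k=1}^M\phi(x_{i_1},\dots,x_{i_k})\Big),\tag{1}$$

where $\phi$ takes values in $\mathbb R^N$ and is unchanged when one element of $\Gamma$ is applied to all its arguments. We call this an *invariant sum-decomposition of arity $k$*. It is an invariant form of Janossy pooling (Murphy et al., 2019).

Wagstaff et al. (2019) asked whether $N$ can stay fixed as $M$ grows, and showed that it cannot. We ask the same question about $k$, which is the more expensive parameter because the sum has $M^k$ terms. Our contributions are the following.

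1. A fixed arity separates all finite multisets, for every matrix group over $\mathbb C$ and every action with algebraic stabilisers (Theorem 4.1). The arity depends only on the size of the matrices.
2. For proper actions, this arity and a latent dimension linear in $M$ suffice to represent every continuous invariant function, with $\phi$ and $\rho$ continuous (Theorem 4.6).

Appendix A states the results we use without proof. Appendices B and C contain the proofs omitted from the main text.

## 2. Preliminaries

### 2.1 Definitions

**Definition 2.1.** An action of a subgroup $\Gamma\le \mathrm{GL}_d(\mathbb C)$ on a set $\mathfrak X$ has *algebraic stabilisers* if the stabiliser of each point is the common zero set in $\Gamma$ of some polynomials in the matrix entries.

Actions on vectors, tensors, affine spaces, projective spaces and Grassmannians have this property. So does every continuous action of a compact group of real matrices on a Hausdorff space. Attaching labels on which $\Gamma$ acts trivially preserves it.

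**Definition 2.2.** Two tuples or multisets are *congruent* if an element of $\Gamma$ maps one to the other. The *$k$-deck* of $X$ is the multiset of congruence classes of the $M^k$ tuples $(x_{i_1},\dots,x_{i_k})$.

The $k$-deck determines $M$, all smaller decks, and every function of the form (1).

**Definition 2.3.** A *signal* on a group $\Gamma$ is a finitely supported function $u:\Gamma\to\mathbb Z$. Its *translates* are $u_g(x)=u(gx)$. Its *correlations of order $j\ge1$* are the sums $\sum_g u(gx_1)\cdots u(gx_j)$. The group is *$k$-separated* if any two signals with the same correlations up to order $k$ are translates of each other.

**Notation.** A *polynomial* $P(u)$ is a real polynomial in finitely many values $u(x)$, without constant term. For $H\le\Gamma$ we write $P^H(u)=\sum_{h\in H}P(u_h)$. Thus $P^\Gamma(u)$ is determined by the correlations up to order $\deg P$.

### 2.2 Background Theorems

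**Theorem 2.4 (Wagstaff et al., 2019).** *With $\Gamma$ trivial, $k=1$ and $\phi,\rho$ continuous, the model (1) represents all continuous permutation-invariant functions of $M$ scalars if and only if $N\ge M$.*

**Theorem 2.5 (Pebody, Radcliffe & Scott, 2003).** *A finite subset of the plane is determined up to rigid motion by its subsets of at most 18 points, each given up to rigid motion.*

The next result is known with 6 in place of 9 (Grünbaum & Moore, 1995; Pebody, 2004). The weaker form has a short proof.

**Theorem 2.6.** *Finite cyclic groups are 9-separated.*

*Proof.* Let $u,u'$ on $\mathbb Z/q$ have equal correlations up to order 9. Then $\prod_i\hat u(\xi_i)=\prod_i\hat u'(\xi_i)$ for any at most nine frequencies with sum zero. So the Fourier transforms have a common support $\Sigma$. Their ratio $\chi=\hat u'/\hat u$ satisfies $\chi(-\xi)=\chi(\xi)^{-1}$ and respects additive relations of length at most 9 in $\Sigma$.

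Since $u$ is integer-valued, Galois conjugation shows that $\Sigma$ contains all generators of $\langle\xi\rangle$ whenever it contains $\xi$. By the Chinese remainder theorem, each element of a cyclic group is a sum of two or three generators. Hence $\chi$, restricted to these generators, extends to a character of $\langle\xi\rangle$, and any two such characters agree on their common domain. They prescribe a translation modulo the order of each $\xi\in\Sigma$. These congruences are pairwise compatible, so they have a common solution. ∎

## 3. The Importance of the Hypotheses

Two standard examples show what a general theorem must assume.

Let $(\mathbb Z/2)^r$ act on $\{0,\dots,r\}\times\mathbb Z/2$ by $\gamma(i,\epsilon)=(i,\epsilon+\gamma_i)$, where $\gamma_0=\gamma_1+\dots+\gamma_r$. Let $X$ consist of all points $(i,0)$, and obtain $X'$ by replacing $(0,0)$ with $(0,1)$. Any $r$ of the forms $\gamma_0,\dots,\gamma_r$ are independent, so the $r$-decks agree. The forms sum to zero, so $X$ and $X'$ are not congruent.

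This group embeds in $\mathrm{GL}_r(\mathbb C)$, so an arity that works for all $d\times d$ matrix groups must exceed $d$. It also embeds in $\mathrm{GL}_2(\mathbb F_{2^r})$, and it is a quotient of $\mathbb Z^r\le\mathrm{GL}_1(\mathbb C)$. We can therefore drop neither characteristic zero nor the condition on stabilisers.

It also matters that multiplicities are integers. On a regular $q$-gon with $q>k^2$, consider the real weights $3+\cos\theta+\cos(k\theta+t)$. Their correlations up to order $k$ do not depend on $t$. A proof must therefore use the arithmetic behind Theorem 2.6.

## 4. Function Representation at Fixed Arity

Our main result says that these hypotheses suffice.

**Theorem 4.1.** *For every $d$ there is a $k=k(d)$ with the following property. Let $\Gamma$ be any subgroup of $\mathrm{GL}_d(\mathbb C)$, acting on any set with algebraic stabilisers. Then two finite multisets with the same $k$-deck are congruent.*

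Appendix B.1 deduces it from a statement about signals.

**Theorem 4.2.** *For every $m$ there is a $k$ such that every connected complex linear algebraic group of dimension at most $m$ is $k$-separated.*

We prove this by induction on the dimension. The first lemma shows that it is enough to confine the unknown translation to a few cosets of a smaller group.

**Lemma 4.3.** *Let $H\le\Gamma$ be $k_1$-separated, and let $u,u'$ be signals on $\Gamma$.*

*(a) If $u'\ne u_h$ for all $h\in H$, then $Q^H(u)\ne Q^H(u')$ for some monomial $Q$ of degree at most $k_1$.*

*(b) Suppose that $\deg P\le k_0$ and that $g\mapsto P(u_g)$ is nonzero and supported on $r$ left cosets of $H$. If $u,u'$ have the same correlations up to order $2k_0+2rk_1$, they are translates of each other.*

*Proof.* (a) Let the cosets $Hx_j$ cover both supports. For a large integer $b$, the signal $h\mapsto\sum_j b^ju(hx_j)$ on $H$ is not a translate of its counterpart for $u'$. Some correlation of order at most $k_1$ therefore differs. Expand it into monomials.

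(b) Since $(P^2)^\Gamma(u')=(P^2)^\Gamma(u)>0$, we may translate $u'$ so that $P(u')\ne0$. Suppose $u'$ is not a translate of $u$. For each of the cosets $g_iH$, part (a) gives $Q_i$ with $Q_i^H(u')\ne Q_i^H(u_{g_i})$. The expression

$$R=P^2\prod_{i=1}^r\big(Q_i^H-Q_i^H(u_{g_i})\big)^2$$

is nonnegative, positive at $u'$, and zero at every translate of $u$. But $\sum_gR(u_g)$ and $\sum_gR(u'_g)$ expand into the same correlations of the stated order, with finitely many nonzero terms. This is a contradiction. ∎

**Lemma 4.4.** *Let $k_1,k_2\ge2$.*

*(a) Subgroups of a $k_1$-separated group are $k_1$-separated.*

*(b) If a normal subgroup $H$ is $k_1$-separated and $\Gamma/H$ is $k_2$-separated, then $\Gamma$ is $k_1k_2$-separated.*

*(c) A group of order $r$ is $(2r+2)$-separated. The groups $\mathbb C$ and $\mathbb C^\times$ are 54-separated.*

The main difficulty lies in almost simple groups. Fix such a connected group $G\le\mathrm{SL}_n(\mathbb C)$ with Lie algebra $\mathfrak g$, and write $g\cdot v=gvg^{-1}$. For a finite set $A\subset G$ and a tuple $S$ of its elements, let

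$$T(S)=\{g\in G: gS\subset A\}$$

be the set of *occurrences* of $S$. The next proposition says that if every short pattern occurs often, then nearly all occurrences of some longer pattern satisfy one algebraic constraint.

**Proposition 4.5.** *There are $k',k'',s_0$, depending only on $G$, with the following property. Let $A\subset G$ be finite and nonempty, and suppose $s=\min_{S\in A^{k'}}|T(S)|\ge s_0$. Then there are $S\in A^{k''}$ and nonzero $v,v_0\in\mathfrak g$ such that $g\cdot v$ and $v_0$ generate a solvable Lie algebra for every $g\in T(S)$, with fewer than $|T(S)|/s$ exceptions.*

The proportion $1/s$ is small enough that linear algebra can remove the exceptions entirely.

*Proof of Theorem 4.2.* By induction, Lemma 4.4 and (A1), it suffices to treat one almost simple group $G$. Bounds below depend only on $G$. Let $u$ be a nonzero signal with support $A$. For a tuple $S$, the function $g\mapsto\prod_{x\in S}u(gx)$ has support $T(S)$. If $s<s_0$, apply Lemma 4.3(b) with $H$ trivial. Otherwise take $S,v,v_0$ from Proposition 4.5.

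*Removing the exceptions.* Choose $S_0\in A^{k'}$ with $|T(S_0)|=s$. For $w\in G$, the function $g\mapsto\prod_{x\in S_0}u(gwx)$ has support $T(S_0)w^{-1}$. Choose such functions one at a time, each covering a point of $T(S)$ not covered before. We obtain at least $|T(S)|/s$ functions that are linearly independent on $T(S)$. Some nontrivial combination of them vanishes at every exception.

Multiply this combination by the monomial of $S$. The result is a polynomial $P$ of degree $k'+k''$ such that $g\mapsto P(u_g)$ has a nonempty support $A'\subset T(S)$ containing no exception.

*Finding a hypersurface.* By Lie's theorem, $A'$ lies in the zero set of

$$\Theta(g)=\operatorname{tr}\big([g\cdot v,v_0]^2\big).$$

On $G$ this is a polynomial of degree at most $2n$ in the entries of $g$. Suppose it vanished on all of $G$. Then $\operatorname{tr}([y,z]^2)$ would vanish whenever $y$ and $z$ lie in the closures of the projective orbits of $v$ and $v_0$. By Borel's fixed point theorem, both closures contain the highest and lowest root lines. For suitably scaled vectors on these lines, $[y,z]$ has integer eigenvalues, not all zero, which is a contradiction.

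*Finding a subgroup.* Let $I$ be the space of polynomials of degree at most $2n$ in the matrix entries that vanish on $A'$. Choose a nonempty $S'\subset A'$ of bounded size that imposes the same linear conditions. The function

$$g\mapsto\prod_{y\in S'}P(u_{gy})$$

is a polynomial of bounded degree in $u_g$, and is nonzero at $g=1$. On its support $gS'\subset A'$. The support therefore lies in the subgroup

$$H=\{g\in G:\theta(g\,\cdot)\in I\text{ for all }\theta\in I\}.$$

This subgroup is cut out by equations of bounded degree, so it has boundedly many components. It is proper, since $\Theta$ vanishes on $HA'$. Its identity component thus has smaller dimension than $G$. Induction and Lemma 4.3(b) finish the proof. ∎

We now return to the model (1). A function on multisets is called continuous if it induces a continuous function on tuples of each length.

**Theorem 4.6.** *Let a real algebraic group $\Gamma\le\mathrm{GL}_d(\mathbb R)$ act algebraically on a Euclidean space. Let $\mathfrak D$ be a compact semialgebraic subset of dimension $n$ such that $\{\gamma:\gamma\mathfrak D\cap\mathfrak D\ne\emptyset\}$ is compact. For every $M$ there is a continuous map*

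$$\phi:\mathfrak D^{k(d)}\to\mathbb R^{2Mn+1},$$

*equal on congruent tuples, with the following property. Every continuous function on multisets of at most $M$ points of $\mathfrak D$ that is equal on congruent multisets has the form (1), with $\rho$ continuous.*

### 4.1 Discussion

The two resources of the model behave differently. The latent dimension must grow linearly with $M$, already in the setting of Theorem 2.4, whereas the arity can be fixed once the group is known. Attaching tensors of arbitrarily high order to the points does not increase it.

Our $k(d)$ is very large and we have not computed it. The only general lower bound we give is $k(d)>d$. We make no claim about the conditioning of $\rho$, or about the size of networks implementing $\phi$ and $\rho$.

### 4.2 Illustrative Examples

For massive particles, the Lorentz class of a tuple of momenta is its matrix of Minkowski products. There is therefore an absolute constant $k$ such that the histogram of these $k\times k$ matrices determines an event with any number of particles. Theorem 4.6 applies to compact semialgebraic sets of such momenta. It also applies to covariance matrices under $\mathrm{GL}_d(\mathbb R)$ and to labelled atoms under rigid motions.

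Projective actions are not proper, but Theorem 4.1 still applies. A finite set of image points is determined up to homography by the projective classes of its subsets of bounded size.

## 5. Related Work

Wagstaff et al. (2022) extend Theorem 2.4 to approximation and raise questions about the universality of Janossy pooling. Syed et al. (2026) bound its latent dimension from below. The generic projection in Theorem 4.6 follows Dym & Gortler (2025).

In atomistic modelling, arity is called body order. Pozdnyakov et al. (2020) and Domina & Ceriotti (2026) construct configurations that low orders cannot distinguish. Nigam et al. (2024) note the absence of a completeness proof at any finite order, and obtain completeness by nesting a nonlinearity between two sums. Boutin & Kemper (2004) treat generic configurations.

Reconstruction under group actions goes back to Alon et al. (1989). The closest published theorem is Theorem 2.5, and Lemma 4.4(b) follows the two-stage strategy of that paper. For *ordered* tuples, Theorem 4.1 corresponds to the Helly theorem for algebraic groups of Domokos & Szabó (2011). There the correspondence between the elements is given, whereas a deck forgets it.

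Our analytic tool, Theorem C.1, is a polynomial form in characteristic zero of what Becker & Breuillard (2025, §1.5.7) call the 1% problem. Its proof uses the height gap theorem and a displacement argument in the spirit of Breuillard (2011), together with a variant of Becker and Breuillard's ping-pong with overlaps. The passage from a hypersurface to a subgroup resembles their linearised escape lemma. The independence of translates in Section 4 is the usual uncertainty argument for group algebras (Meshulam, 1992). Lemma B.3 is a sample compression argument (Littlestone & Warmuth, 1986).

## 6. Conclusions

For any matrix symmetry group acting algebraically, a single sum of invariant features of fixed arity retains all the information in a finite set. For proper actions it does so continuously, with linear latent dimension. It remains to determine the growth of $k(d)$, to find the least arity for the groups used in practice, and to quantify the stability of reconstruction.

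## A. Mathematical Remarks

**(A1) Algebraic groups** (Borel, 1991). A quotient of a linear algebraic group by a closed normal subgroup is linear algebraic. A nontrivial connected one with no proper nontrivial closed connected normal subgroup is $\mathbb C$, $\mathbb C^\times$ or almost simple. There are finitely many almost simple groups of each dimension, and each embeds in some $\mathrm{SL}_n(\mathbb C)$. By Bézout's inequality, a subgroup of $\mathrm{GL}_n(\mathbb C)$ cut out by equations of bounded degree has boundedly many components.

**(A2) Mal'cev–Platonov** (Wehrfritz, 1973). There is a $J(n)\ge2$ such that every virtually solvable subgroup of $\mathrm{GL}_n(\mathbb C)$ has a triangularisable subgroup of index at most $J(n)$.

**(A3) Height gap** (Breuillard, 2011, Corollary 1.7 of the arXiv version). There are $N_1(n)$ and $\epsilon(n)>0$ as follows. If a finite set in $\mathrm{GL}_n(\overline{\mathbb Q})$ contains 1 and generates a group that is not virtually solvable, then some product of $N_1$ of its elements has an eigenvalue of absolute logarithmic Weil height greater than $\epsilon$.

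**(A4) Buildings** (see Bridson & Haefliger, 1999). Let $\Omega$ be the algebraic closure of a local field. Then $\mathrm{GL}_n(\Omega)$ acts isometrically on a complete CAT(0) space with a point $o$ whose orbit is dense. The distance from $o$ to $ao$ is the Euclidean length of the centred vector of logarithmic singular values of $a$. For $\Omega=\mathbb C$ this is the symmetric space. Otherwise it is the completed union of the Bruhat–Tits buildings over all finite extensions.

**(A5) Quotients** (Brumfiel, 1987). The classes of a closed semialgebraic equivalence relation on a compact semialgebraic set are the fibres of a continuous semialgebraic map to a Euclidean space.

## B. Proofs of Theorems

### B.1 Theorem 4.1

Let $X,X'$ be nonempty with equal $k$-decks, where $k$ is chosen below. For $x\in\mathfrak X$, let $H_x$ be the Zariski closure of its stabiliser and $\mathfrak h_x$ the Lie algebra of $H_x$. By hypothesis, $\Gamma\cap H_x$ fixes $x$.

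Put $\mathfrak n=\bigcap_{x\in X}\mathfrak h_x$. Some nonempty tuple $b$ of at most $d^2$ elements of $X$ already has this intersection. The multiset $X'$ contains a congruent tuple, and after moving $X'$ we may assume it contains $b$. Then $\bigcap_{x\in X'}\mathfrak h_x\subset\mathfrak n$. Exchanging the roles of $X$ and $X'$ shows that the dimensions agree, so equality holds.

Let $H$ be the identity component of $\bigcap_{x\in b}H_x$. Its Lie algebra is $\mathfrak n$. Let $L$ be the normaliser of $\mathfrak n$ in $\mathrm{GL}_d(\mathbb C)$, which is cut out by equations of degree at most $d$. By (A1), Theorem 4.2 and Lemma 4.4, the group

$$\Delta=(\Gamma\cap L)/(\Gamma\cap H)\le L/H$$

is $k_0$-separated for some $k_0=k_0(d)$. It acts on $\mathfrak X_0=\{x:\mathfrak n\subset\mathfrak h_x\}$, which contains $X$ and $X'$. The stabiliser of $b$ in $\Delta$ is finite.

If $\gamma\in\Gamma$ maps $b$ into $X$ or $X'$, then $\gamma\mathfrak n\gamma^{-1}\supset\mathfrak n$, so $\gamma\in L$. Write $X(x)$ for multiplicity, and let $z$ be a tuple in $\mathfrak X_0$ containing a $\Delta$-translate of $b$. Then

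$$\sum_{\delta\in\Delta}\prod_iX(\delta z_i)$$

is the order of the finite stabiliser of $z$ times the number of indexed tuples of $X$ congruent to $z$. The same holds for $X'$.

Let $y_1,y_2,\dots$ be the distinct elements of $X$. For a large integer $B$ and $Y\in\{X,X'\}$, define a signal on $\Delta$ by

$$u^Y(\delta)=\prod_{x\in b}Y(\delta x)\cdot\Big(1+\sum_jB^j\,Y(\delta y_j)\Big).$$

Take $k=(d^2+1)k_0$. By the previous paragraph, the two signals have equal correlations up to order $k_0$. Hence $u^{X'}(\delta)=u^X(1)$ for some $\delta$. Comparing digits in base $B$ gives $X'(\delta y_j)=X(y_j)$ for all $j$. The multisets have the same size, so $X'=\delta X$. ∎

### B.2 Lemma 4.4

(a) Extend signals on the subgroup by zero. Each correlation of the extension is zero or a correlation of the original signal. A translation between two nonzero extensions must lie in the subgroup.

(b) Suppose $u,u'$ have equal correlations up to order $k_1k_2$ but are not translates. Then $u'\ne0$. Choose $x_0$ in its support and put $Q_0(u)=u(x_0)^2$. Only finitely many cosets $gH$ have $Q_0^H(u_g)\ne0$. For each of them, Lemma 4.3(a) gives $Q_i$ with $Q_i^H(u_g)\ne Q_i^H(u')$.

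As $g$ varies, the vector $(Q_i^H(u_g))_{i\ge0}$ takes finitely many values, none equal to its value at $u'$. So some integer combination $Q$ satisfies $Q^H(u_g)\ne Q^H(u')$ for all $g$. Define signals on $\Gamma/H$ by $U(gH)=Q^H(u_g)$ and $U'(gH)=Q^H(u'_g)$. By normality,

$$\sum_{gH}\prod_iU(gy_iH)=\sum_{g\in\Gamma}Q(u_{gy_1})\prod_{i\ge2}Q^H(u_{gy_i}).$$

Thus $U,U'$ have equal correlations up to order $k_2$, and are translates. But $U'(H)$ is not a value of $U$, a contradiction.

(c) For a finite group, apply Lemma 4.3(b) with $H$ trivial and $P$ a single coordinate. For $\mathbb C$, use the lexicographic order, and let $x_-,x_+$ be the extremes of the support. Then $u(g+x_-)u(g+x_+)$ is nonzero only at $g=0$, so $\mathbb C$ is 6-separated. Two signals on $\mathbb C^\times$ are supported on a subgroup isomorphic to $\mathbb Z/q\times\mathbb Z^r$. Since $\mathbb Z^r$ embeds in $\mathbb C$, parts (a), (b) and Theorem 2.6 apply. ∎

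### B.3 Proposition 4.5

Constants here depend only on $G$, unless stated otherwise, and $\eta>0$ is smaller than a suitable constant. Put $D=\dim\mathfrak g$ and $A_g=\{x\in A:gx\in A\}$. For every finite $E\subset G$, put $\nu(E)=|E|/|A|$.

Let $\mathcal H$ be the family of subgroups cut out in $G$ by polynomials of degree at most $n$. It is closed under intersection and conjugation. It contains $G$, the trivial group, the stabilisers of flags in $\mathbb C^n$ and the stabilisers of subspaces of $\mathfrak g$. Its finite members have bounded order by (A1).

A finitely supported probability measure on a left coset of $H\in\mathcal H$ is *$\delta$-spread* if it gives mass at most $\delta$ to each left coset of each $H'\in\mathcal H$ with $H'\subsetneq H$. Fix a constant $B\ge2$, to be chosen below. A subset $E$ of a left translate of $A$ is *$(H,\eta)$-rich* if some $\eta^B$-spread measure $\mu$ on a coset of $H$ satisfies

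$$\mu\{p:px\in A\}\ge\eta\quad\text{for all }x\in E.$$

Subsets of $E$ are then $(H,\eta)$-rich, and $gE$ is $(gHg^{-1},\eta)$-rich.

For independent $p,p'\sim\mu$, the law of $\gamma=p^{-1}p'$ is $\eta^B$-spread on $H$. The function $y\mapsto\Pr(y\in pE)$ has mean at least $\eta\nu(E)$ on $A$. By Cauchy–Schwarz,

$$\mathbb E\,\nu(E\cap\gamma E)\ge\eta^2\nu(E)^2.\tag{2}$$

**Lemma B.1.** *Suppose $E$ is $(H_i,\eta)$-rich for $i=1,\dots,r$ and $\nu(E)\ge\eta^c$. If $B$ is large in terms of $r$ and $c$, then the $H_i$ are simultaneously triangularisable.*

*Proof.* Take independent $\gamma_i$ as above. Put $E_0=E$, and let $E_i$ consist of those $x\in E_{i-1}$ with

$$\Pr(x\in\gamma_iE_{i-1})\ge\eta^2\nu(E_{i-1})/2.$$

By (2), $\nu(E_i)\ge\eta^2\nu(E_{i-1})^2/2$. It follows that $\mathbb E\,\nu(E\cap\gamma_r\cdots\gamma_1E)\ge\eta^{c'}$, where $c'$ depends only on $r$ and $c$.

Apply Theorem C.1 to the normalised indicator of $E$. For large $B$, the product $\gamma_r\cdots\gamma_1$ lies in one left coset of a flag stabiliser $H'$ with probability greater than $\eta^B$. Conditioning on the other factors and using the spread of $\gamma_1$ gives $H_1\le H'$. We can then delete $\gamma_1$ from the product without changing the event, and repeat. ∎

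Approximate symmetries can occur at many scales. The next lemma records their directions at each point and scale.

**Lemma B.2.** *There are integer constants $\Lambda\ge5D$ and $C_1$ as follows. Put $\eta_j=\eta^{\Lambda^j}$ for $j\ge0$. There are subspaces $V_j(x)\subset\mathfrak g$ for $x\in A$, zero for large $j$, such that the sets*

$$U_j(v)=\{x\in A:v\in V_j(x)\},\qquad U_j^g(v)=g\,U_j(g^{-1}\cdot v)$$

*have these properties.*

*(a) For all $g$ and $v$, $\ \nu\big((A\cap U_{j+1}^g(v))\setminus U_j(v)\big)<\eta_j$.*

*(b) The set $\mathcal E_j=\{g:\nu(A_g\setminus U_j(v))\ge2\eta_j\text{ for all }v\ne0\}$ has at most $\eta_j^{-C_1}$ elements.*

*(c) If $\nu\big(\bigcap_iU_j^{g_i}(v_i)\big)>\eta_j$, then the $v_i$ generate a solvable Lie algebra.*

*Proof.* If a nonempty set is $(H,\eta_j)$-rich with $H$ nontrivial, then $\eta_j\le|A|\eta_j^B$. This fails for large $j$. For those $j$ put $V_j=0$, and proceed downwards.

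A *piece* at scale $j$ is a pair $(E,v)$, with $E\subset A$ and $v\ne0$, of one of two kinds:

- $E$ is $(H,\eta_j)$-rich and $v\in\operatorname{Lie}H$;
- $E\subset U_{j+1}^g(v)$ for some $g$.

Start with $V_j=0$. While some piece has $\nu(E\setminus U_j(v))\ge\eta_j$, enlarge $V_j(x)$ by $v$ for every $x\in E$. The mean dimension increases by at least $\eta_j$ each time, so at most $D/\eta_j$ pieces are used. At the end, every piece satisfies

$$\nu(E\setminus U_j(v))<\eta_j.\tag{3}$$

This gives (a).

For (b), note that $\mathcal E_j\subset AA^{-1}$ is finite. Put $\delta=\eta_j^B$. For $H\in\mathcal H$, let $e(H)$ be the dimension of the space of polynomials of degree at most $n$ vanishing on $H$. It is bounded, and it increases strictly on passing to a proper subgroup in $\mathcal H$.

Choose $H$ with $e(H)$ maximal such that some left coset contains a proportion at least $\delta^{e(H)}$ of $\mathcal E_j$. The uniform measure $\mu$ on that part of $\mathcal E_j$ is $\delta$-spread. If $|\mathcal E_j|>\eta_j^{-C_1}$, with $C_1$ large in terms of $B$, then $H$ is infinite. Take a nonzero $v\in\operatorname{Lie}H$. Since $\nu(A_p\setminus U_j(v))\ge2\eta_j$ on the support of $\mu$, the set

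$$\{x\in A\setminus U_j(v):\mu\{p:px\in A\}\ge\eta_j\}$$

has measure at least $\eta_j$. It is $(H,\eta_j)$-rich, contradicting (3).

We prove (c) by downward induction. It is clear when $V_j=0$. By passing to a spanning subset, we may assume there are at most $D$ vectors $v_i$. Translate the pieces used at scale $j$ by the elements $g_i$, where $g(E,v)=(gE,g\cdot v)$. Each point of the intersection lies in at most $D^2$ translated pieces whose directions span a space containing all the $v_i$. There are at most $\eta_j^{-2D^2}$ such collections. So one of them has an intersection $E$ with $\nu(E)\ge\eta_j^{c}$, where $c=2D^2+1$.

Let $H_1,\dots,H_r$ be the groups of its pieces of the first kind, and let $W$ be spanned by the directions of the others. Then $E$ is rich for each $H_i$, and lies in sets $U_{j+1}^g(w)$ for vectors $w$ spanning $W$.

Suppose some $H_i$ does not stabilise $W$. The corresponding random $\gamma$ stabilises $W$ with probability at most $\eta_j^B$. By (2), some $\gamma$ with $\gamma\cdot W\ne W$ has

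$$\nu(E\cap\gamma E)\ge\eta_j^{2c+2}-\eta_j^B\ge\eta_j^{2c+3},$$

provided $B\ge2c+3$. Replace $(E,W,c)$ by $(E\cap\gamma E,\ W+\gamma\cdot W,\ 2c+3)$. Both properties of $E$ persist. After at most $D$ steps every $H_i$ stabilises $W$, and $\nu(E)\ge\eta_j^{c^*}$ with $c^*$ depending only on $D$.

We now fix $\Lambda>\max(c^*,5D)$, and fix $B\ge c^*$ large enough for Lemma B.1 with $r\le D^2$ and $c=c^*$. Since $\nu(E)>\eta_{j+1}$, induction shows that $W$ generates a solvable algebra $\mathfrak w$. By Lemma B.1, the algebras $\operatorname{Lie}H_i$ generate a solvable algebra $\mathfrak s$, which normalises $\mathfrak w$. So $\mathfrak s+\mathfrak w$ is solvable, and it contains the $v_i$. ∎

For $g\in AA^{-1}$, let $j(g)$ be the least $j$ with $g\in\mathcal E_j$. It exists because $V_j=0$ for large $j$. At most $2\eta_j^{-C_1}$ elements have $j(g)\le j$. If $j(g)\ge2$, choose $v_g\ne0$ such that

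$$R_g=A_g\setminus U_{j(g)-1}(v_g)\quad\text{satisfies}\quad\nu(R_g)<2\eta_{j(g)-1}.$$

**Lemma B.3.** *Let $C_2=\Lambda^2C_1+D+1$, let $k\ge a>C_2$, and let $S$ be uniform in $A^k$. For each family below, the probability that some member contains at least $a$ entries of $S$ is $O_k(\eta^{a-C_2})$.*

1. *The sets $R_g$ with $j(g)\ge2$.*
2. *For fixed $i\in\{0,1\}$, the sets $\big(\bigcup_{j>i}U_j(v)\big)\setminus U_i(v)$, with $v\in\mathfrak g$.*
3. *The sets $\{x\in A_g\cap U_j(v):gx\notin U_{j-1}(g\cdot v)\}$, with $v\in\mathfrak g$, $j\ge1$ and $j(g)\le j+1$.*
4. *The sets $U_0(v)$ of measure at most $3\eta$.*

*For family 1, and for family 2 with $i=1$, the bound improves to $O_k(\eta_1^{a-C_2})$.*

*Proof.* At a cost of $O_k(1)$, we may fix the indices and the order of the $a$ entries $x_1,\dots,x_a$. For family 1, the union bound gives $\sum_{j\ge1}\eta_{j+1}^{-C_1}(2\eta_j)^a$, which suffices.

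In the other families, the unknown vector $v$ lies in a subspace $V(x_l)$ attached to each entry. Put $W_0=\mathfrak g$ and $W_l=W_{l-1}\cap V(x_l)$. Call the entry $x_l$ *redundant* if $W_l=W_{l-1}$. At least $a-D$ entries are redundant, and we may also fix which ones. We bound the probability of each redundant entry conditionally on the earlier entries, which determine $W=W_{l-1}$.

For family 4, take $V=V_0$. The space $W$ must contain a vector $w$ with $\nu(U_0(w))\le3\eta$, and a redundant entry lies in $U_0(w)$. This gives $(3\eta)^{a-D}$.

For family 3, fix $j$ and $g$, and take $V=V_j$. A redundant entry $x\in A_g$ satisfies $W\subset V_j(x)$ and $g\cdot W\not\subset V_{j-1}(gx)$. By Lemma B.2(a), applied to a basis of $W$, this has probability at most $D\eta_{j-1}$. The total is at most

$$\sum_{j\ge1}2\eta_{j+1}^{-C_1}(D\eta_{j-1})^{a-D}.$$

For family 2, let $j_l>i$ be least with $v\in V_{j_l}(x_l)$. Order the entries by increasing $j_l$, and take $V(x_l)=V_{j_l}(x_l)$. Discard the entries after the last redundant one, and let $j$ be its scale. There are at most $j^a$ choices for the remaining scales. Once they are fixed, a redundant entry satisfies $W\subset V_{j_l}(x_l)$ and $W\not\subset V_{j_l-1}(x_l)$. This has probability at most $D\eta_{j_l-1}$. The total is at most

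$$(D\eta_i)^{a-D-1}\sum_{j>i}j^aD\eta_{j-1}=O_k(\eta_i^{a-D-1}).\qquad∎$$

*Proof of Proposition 4.5.* Put

$$a'=2C_2,\quad k'=2a'D,\quad a''=C_2+\Lambda C_1+2,\quad k''=4a''.$$

Define $\eta$ by $s=\eta^{-\Lambda C_1-1}$. It is as small as required when $s_0$ is large.

*Step 1: some $v_0\ne0$ has $\nu(U_1(v_0))>1-\eta$.* Suppose not. Then intersecting a nonzero subspace with $V_1(x)$, for random $x$, lowers its dimension with probability at least $\eta$. So $D$ random points satisfy $\bigcap V_1(x_l)=0$ with probability at least $\eta^D$.

Split a random $S\in A^{k'}$ into $2a'$ groups of $D$ entries. With probability at least $\eta^{2a'D}$, every $v\ne0$ has at least $2a'$ entries of $S$ outside $U_1(v)$. This probability exceeds the bound $O(\eta^{\Lambda a'/2})$ of Lemma B.3. So some such $S$ also has fewer than $a'$ entries in each set of family 1, and in each set of family 2 with $i=1$.

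If $g\in T(S)$ had $j(g)\ge2$, fewer than $2a'$ entries would lie outside $U_1(v_g)$. Hence every $g\in T(S)$ has $j(g)\le1$. This gives $s\le2\eta^{-\Lambda C_1}<s$, a contradiction.

*Step 2: choosing $S$.* Call $S\in A^{k''}$ *regular* if it has fewer than $a''$ entries outside $U_1(v_0)$, and fewer than $a''$ entries in each set of Lemma B.3. A random tuple is irregular with probability $O(\eta^{a''-C_2})=O(\eta/s)$.

If $S$ is uniform and $g$ is uniform in $T(S)$, then $gS$ is uniform on $A^{k''}$, because it is uniform among the translates of $S$ in $A^{k''}$. By Markov's inequality, there is a regular $S$ such that $gS$ is irregular for fewer than $|T(S)|/s$ elements $g\in T(S)$. These are the exceptions.

*Step 3: choosing $v$.* Let $g^*$ maximise $j(g)$ over $T(S)$. If $j(g^*)\ge2$, put $j=j(g^*)-1$ and $v=v_{g^*}$. Otherwise put $j=1$ and $v=v_0$. In both cases fewer than $a''$ entries of $S$ lie outside $U_j(v)$, and $j(g)\le j+1$ on $T(S)$.

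Let $g\in T(S)$ with $gS$ regular. Family 3, applied to $S$, shows that fewer than $2a''$ entries of $gS$ lie outside $U_{j-1}(g\cdot v)$. Family 2, applied to $gS$, shows that fewer than $3a''$ lie outside $U_0(g\cdot v)$. Family 4 then gives $\nu(U_0(g\cdot v))>3\eta$.

Lemma B.2(a) gives $\nu(U_0(v_0))>1-2\eta$. These two sets therefore overlap in measure greater than $\eta$. By Lemma B.2(c), $g\cdot v$ and $v_0$ generate a solvable algebra. ∎

### B.4 Theorem 4.6

Congruence on $\mathfrak D^k$ is a closed semialgebraic relation. Take a map $q$ as in (A5). Let $\psi$ list the monomials in $q$ of degree at most $2M^k$, and let $\Psi(X)$ be the sum of $\psi$ over all indexed $k$-tuples of $X$. By polynomial interpolation, $\Psi(X)=\Psi(X')$ implies that the $k$-decks agree. Theorem 4.1 then gives congruence.

The nonzero differences $\Psi(X)-\Psi(X')$ form a semialgebraic set of dimension at most $2Mn$. For each of them, the linear maps to $\mathbb R^{2Mn+1}$ that annihilate it have codimension $2Mn+1$. So some linear map $L$ annihilates none. Put $\phi=L\psi$.

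The target $f$ is constant on the fibres of the continuous map $L\Psi$, whose domain is compact. It therefore factors continuously through the image. Tietze's theorem extends the factor to a continuous $\rho$. ∎

## C. A Spectral Bound for Linear Groups

Let $\lambda$ denote the left regular representation of a discrete group, and put $\lambda(\mu)=\sum_g\mu(g)\lambda(g)$. Constants $C$ depend only on $n$ and may change from line to line.

**Theorem C.1.** *Let $\mu$ be a finitely supported probability measure on $\mathrm{GL}_n(\mathbb C)$. Suppose $\langle\lambda(\mu)\xi,\xi\rangle\ge\alpha>0$ for a nonnegative unit vector $\xi$. Then some left coset of the stabiliser of a complete flag has mass at least $(\alpha/2)^C$.*

Matrices in $M_n$ are in *general position* if any at most $n^2$ of them are linearly independent. We first reduce to that case.

**Proposition C.2.** *Let $n\ge2$, and let $\pi:\Gamma\to\mathrm{GL}_n(\mathbb C)$ be a homomorphism. Let $\lambda$ be a direct sum of regular representations of $\Gamma$, and let $\xi$ be a nonnegative unit vector. Suppose that the images of the elements of a finite set $F\subset\Gamma$ are in general position, and that $\langle\lambda(f)\xi,\xi\rangle\ge\alpha$ for all $f\in F$. Then $|F|\le(2/\alpha)^C$.*

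*Proof of Theorem C.1.* Condition $\mu$ on the set where $\langle\lambda(g)\xi,\xi\rangle\ge\alpha/2$, which has mass at least $\alpha/2$. Identify $g$ with $(g,g^{-1})\in M_n\oplus M_n$. Put $\delta=(\alpha/2)^{C'}$, with $C'$ large.

Choose a subspace $W$ of least dimension with mass at least $\delta^{\operatorname{codim}W}$, and condition on it. The resulting measure $\mu_1$ gives mass less than $\delta$ to each proper subspace of $W$.

Let $\mu_2$ be the law of a product of $n^2$ independent factors $g^{-1}g'$, with $g,g'$ drawn independently from $\mu_1$. The spans of such products increase with their length, so the support of $\mu_2$ spans a unital algebra $\mathcal A$. If $\mathcal A$ is triangularisable, then $\mu_1$ is supported on one coset of a flag stabiliser, and we are done.

Otherwise Burnside's theorem gives a surjective algebra homomorphism $\pi:\mathcal A\to M_{n'}(\mathbb C)$ with $2\le n'\le n$. A nonzero functional on $\mathcal A$, evaluated on the product, is a nonzero multilinear form on $W^{2n^2}$. So $\mu_2$ gives mass at most $2n^2\delta$ to each proper subspace of $\mathcal A$.

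By positivity of $\lambda(\mu_1)^*\lambda(\mu_1)$ and Jensen's inequality,

$$\langle\lambda(\mu_2)\xi,\xi\rangle\ge(\alpha/2)^{2n^2}=:2\alpha'.$$

Thus the elements of the support with $\langle\lambda(g)\xi,\xi\rangle\ge\alpha'$ have mass at least $\alpha'$. Choose a maximal subset $F$ of them with images in general position. By maximality, all their images lie in at most $(|F|+1)^{n^2}$ proper subspaces. Hence

$$\alpha'\le2n^2\delta(|F|+1)^{n^2}.$$

For large $C'$ this contradicts Proposition C.2. ∎

### C.1 Heights

In Proposition C.2 we may assume that $F$ generates $\Gamma$. Consider the $\mathbb Q$-algebra generated by the entries of the matrices $\pi(f)^{\pm1}$ and the inverses of the minors witnessing general position. By the Nullstellensatz it maps to a number field $K$. We may therefore assume that $\pi$ takes values in $\mathrm{GL}_n(K)$. We suppress $\pi$ when taking heights.

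For each place $\sigma$ of $K$, put $c_\sigma=[K_\sigma:\mathbb Q_\sigma]/[K:\mathbb Q]$, and let $\Omega_\sigma$ be an algebraic closure of $K_\sigma$. Use the operator norm associated with the Hermitian norm at archimedean places, and with the maximum norm elsewhere.

Let $\mathbb G\supset\mathrm{GL}_n(K)$ be the group of families $a=(a_\sigma)$ with $a_\sigma\in\mathrm{GL}_n(\Omega_\sigma)$ and $\|a_\sigma^{\pm1}\|=1$ at almost all places. Define

$$\ell_\sigma(a)=\log\|a_\sigma\|-\tfrac1n\log|\det a_\sigma|,\qquad\ell=\sum_\sigma c_\sigma\ell_\sigma,$$

$$\operatorname{rad}(Q)=\inf_{a,b\in\mathbb G}\ \max_{f\in Q}\ell(afb).$$

Each $\ell_\sigma$ is nonnegative and subadditive, and $\ell_\sigma(a^{-1})\le n\ell_\sigma(a)$. Put $t=n^2J(n)$.

**Lemma C.3.** *Let $Q\subset\mathrm{GL}_n(K)$ be a basis of $M_n(K)$. Write $\tilde f=afb$, and suppose $\ell(\tilde f)\le h$ on $Q$. There are $e_\sigma\ge0$ with $\sum c_\sigma e_\sigma\le C(h+1)$ such that, for all $x,y\in\mathbb G$,*

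$$\max_{f\in Q}\ell_\sigma(x\tilde fy)\ge\ell_\sigma(x)+\ell_\sigma(y)-e_\sigma.$$

*Proof.* Let $\Delta$ and $\Delta_\sigma$ be the $n^2\times n^2$ determinants of the bases $(f)$ and $(\tilde f_\sigma)$. At a fixed place, some matrix unit $E$ has $\|xEy\|\ge\|x\|\|y\|/n$. The factor $n$ is unnecessary at finite places. Expanding $E$ by Cramer's rule gives

$$\|x\|\|y\|\le e^{e_\sigma}\max_f\frac{\|x\tilde fy\|}{\|\tilde f\|},\qquad e^{e_\sigma}=C_\sigma\frac{\prod_f\|\tilde f_\sigma\|}{|\Delta_\sigma|}.$$

Here $C_\sigma=1$ at finite places and $C_\sigma=C$ otherwise. Taking $x=y=1$ shows $e_\sigma\ge0$. Subtracting the determinant terms gives the stated inequality.

Finally, $\Delta_\sigma=(\det a_\sigma\det b_\sigma)^n\Delta$. The product formula for $\Delta$ and the numbers $\det f$ gives $\sum c_\sigma e_\sigma\le C+\sum_f\ell(\tilde f)$. ∎

**Lemma C.4.** *(a) Any $t$ matrices of $\mathrm{GL}_n(K)$ in general position have radius at least some $\epsilon_0(n)>0$.*

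*(b) If $Q$ is a basis and $\operatorname{rad}(Q\cup\{f\})<h$ for all $f$ in a finite set $F'$, then $\operatorname{rad}(F')\le C(h+1)$.*

*Proof.* (a) Rescale the matrices over $\overline{\mathbb Q}$ to have determinant 1. If their ratios $f^{-1}f'$ generated a virtually solvable group, (A2) would put $n^2$ of the matrices in one coset of a triangularisable group. This contradicts general position. By (A3), a product $w$ of boundedly many ratios has an eigenvalue of height greater than $\epsilon$. For any $a,b$, that height is at most $\ell(b^{-1}wb)\le C\max_f\ell(afb)$.

(b) Fix $a,b$ witnessing $\operatorname{rad}(Q)<h$, and let $a',b'$ witness the bound for $Q\cup\{f\}$. Lemma C.3 with $x=a'a^{-1}$ and $y=b^{-1}b'$ gives

$$\ell_\sigma(x)+\ell_\sigma(y)\le e_\sigma+\sum_{q\in Q}\ell_\sigma(a'qb').$$

Sum over places and use $afb=x^{-1}(a'fb')y^{-1}$. ∎

**Lemma C.5.** *Let $f_1,\dots,f_L$ be independent and uniform on $t$-tuples $Q_1,\dots,Q_L$ in $\mathrm{GL}_n(K)$. For every $a\in\mathbb G$,*

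$$\sum_i\operatorname{rad}(Q_i)\le C\sqrt L\ \mathbb E\,\ell(af_1\cdots f_La^{-1}).$$

*Proof.* Work in the space of (A4) at a place $\sigma$, where $d(go,o)$ is comparable to $\ell_\sigma(g)$. Put $o'=a_\sigma^{-1}o$ and $\delta_i=\inf_{y,z}\max_{f\in Q_i}d(fy,z)$. Density of the orbit gives $\operatorname{rad}(Q_i)\le C\sum_\sigma c_\sigma\delta_i$. So it suffices to prove $\sum_i\delta_i\le C\sqrt L\,R$ for every $R>\mathbb E\,d(f_1\cdots f_Lo',o')$. Rescale the metric so that $R=1$.

Put $Y_j=f_{j+1}\cdots f_Lo'$ and $\Psi_j(z)=\mathbb E\sqrt{1+d(Y_j,z)^2}$. This function is convex and coercive, so it attains its minimum $\beta_j$ at some point $z_j$. Since $\Psi_{j-1}(z)=\mathbb E\,\Psi_j(f_j^{-1}z)$,

$$1=\beta_L\le\dots\le\beta_0\le2.$$

In particular, $d(Y_j,z_j)\le4$ with probability at least $1/2$.

On the Euclidean plane, $\sqrt{1+|x|^2}$ is convex, and strongly convex on $|x|\le5$. Comparison at the midpoint of $[z_j,z]$ therefore gives $\Psi_j(z)-\beta_j\ge c\,r^2$ when $r=d(z,z_j)\le1$, for an absolute $c>0$. By convexity, $\Psi_j(z)-\beta_j\ge c\min(r^2,r)$ for all $z$.

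Some $f\in Q_j$ has $d(f^{-1}z_{j-1},z_j)\ge\delta_j$. Hence $\beta_{j-1}-\beta_j\ge(c/t)\min(\delta_j^2,\delta_j)$. Summing gives $\sum_j\min(\delta_j^2,\delta_j)\le t/c$, and Cauchy–Schwarz completes the proof. ∎

**Lemma C.6.** *There is a $C_0(n)$ as follows. Let $F_1\subset F$ have $m$ elements, with $\ell(afb)\le h$ on $F_1$ and $h\ge\epsilon_0$. Let $T_1$ be the average of $\lambda(f)$ over $F_1$. If $w\in\Gamma$ satisfies $\ell(awa^{-1})\ge C_0h$, then*

$$\|T_1^*\lambda(w)T_1\|\le4n/\sqrt m.$$

*Proof.* Put $\tilde w=awa^{-1}$, $R_\sigma=\ell_\sigma(\tilde w)+\ell_\sigma(\tilde w^{-1})$ and $R=\sum c_\sigma R_\sigma$. For $z=\tilde w^{\pm1}$ and $y\in\mathbb G$, define the *loss* of $f$ as $\ell(z)+\ell(y)-\ell(z\tilde fy)$. Call $f$ *bad* for $(z,y)$ if its loss is at least $R/3$.

Suppose $4n^2$ elements are bad for one pair. Let $E_\sigma$ be the sum of the numbers $e_\sigma$ over all bases formed from them. At each place, fewer than $n^2$ of them have local loss above $E_\sigma$, by Lemma C.3. By subadditivity, every local loss is at most $R_\sigma+n\ell_\sigma(\tilde f)$. Summing over elements and places gives

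$$\tfrac43n^2R\le n^2R+C(h+1),$$

which is false for large $C_0$. So fewer than $4n^2$ elements are bad for each pair.

On $\ell^2(\Gamma)$, the $(y,x)$ entry of $m^2T_1^*\lambda(w)T_1$ counts pairs $(f,f')$ with $fy=wf'x$. For such a pair, add the loss of $f'$ for $(\tilde w,b^{-1}x)$ to the loss of $f$ for $(\tilde w^{-1},b^{-1}y)$. The sum is

$$R+\ell(b^{-1}x)-\ell(\tilde f'b^{-1}x)+\ell(b^{-1}y)-\ell(\tilde fb^{-1}y)\ge R-2h\ge2R/3.$$

So one of the two elements is bad. Split the matrix accordingly. In each part, the sums in one direction are at most $4n^2m$, and those in the other are at most $m^2$. Schur's test bounds the norm of each part by $2nm^{3/2}$. ∎

### C.2 Proposition C.2

The sum of $\langle\lambda(f)\xi,\lambda(f')\xi\rangle$ over $F\times F$ is at least $\alpha^2|F|^2$. Repeatedly delete any $f$ whose row sum, over the remaining elements, is below $\alpha^2|F|/4$. This removes at most $\alpha^2|F|^2/2$ from the total, so a nonempty set $F_2$ remains. Let $T_2$ be the average of $\lambda(f)$ over $F_2$. Then $|F_2|\ge\alpha^2|F|/4$, and

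$$\langle\lambda(f)\xi,T_2\xi\rangle\ge\alpha^2/4\quad\text{for all }f\in F_2.$$

Put $m=\lfloor|F_2|^{1/2}\rfloor$. It suffices to bound $m$, so assume $m\ge t$. Choose an $m$-element set $F_1\subset F_2$ of least radius, and put $h=2\operatorname{rad}(F_1)\ge\epsilon_0$. Choose $a,b$ with $\ell(afb)\le h$ on $F_1$.

Let $w=f_1f_1'^{-1}\cdots f_Lf_L'^{-1}$ have independent uniform letters in $F_2$. Call $w$ *short* if $\ell(awa^{-1})<C_0h$. Since $\|T_2^*T_1\xi\|\ge\alpha^2/4$, Jensen's inequality and Lemma C.6 give

$$(\alpha/2)^{4L}\le\langle(T_2T_2^*)^LT_1\xi,T_1\xi\rangle\le4n/\sqrt m+\Pr(w\text{ is short}).\tag{4}$$

We claim that, for a small constant $\kappa$, a random $t$-tuple from $F_2$ has radius below $\kappa h$ with probability at most $C/m$. Repeated entries have probability at most $t^2/|F_2|$. A tuple of distinct entries can have such a radius only if $\kappa h>\epsilon_0$. In that case, fix its first $n^2$ entries. By Lemma C.4(b), the possible last entries form a set of radius at most $C\kappa h<h/2$. This set has fewer than $m$ elements, by the choice of $F_1$. The claim follows.

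Now fix $f_1',\dots,f_L'$, and let $\theta$ be the conditional probability that $w$ is short. Draw independent random $t$-tuples $Q_1,\dots,Q_L$ from $F_2$. By $L$ applications of Jensen's inequality, all $t^L$ words with $f_i\in Q_i$ are short with probability at least $\theta^{t^L}$.

In that event, Lemma C.5 applied to the tuples $Q_if_i'^{-1}$ gives

$$\sum_i\operatorname{rad}(Q_i)\le C\sqrt L\,C_0h<L\kappa h,$$

once $L=L(n)$ is large. Some $Q_i$ then has radius below $\kappa h$. By the claim, $\theta^{t^L}\le CL/m$. Substituting into (4) gives $m\le(2/\alpha)^C$. ∎
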